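# Why Does Knowledge Coverage Bound the Discovery Error? A Short Proof Through Spectral Projectors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Novel Class Discovery (NCD), labeled data from known classes guide the clustering of unlabeled data. Sun, Shi, Liang and Li (2023) bound the linear probing error of spectral NCD features by an ignorance degree and a knowledge coverage, and they bound the coverage from below. Their proof describes the eigenvectors of an averaged adjacency matrix and approximates its eigenvalues one by one. We give a short proof that computes neither. It rests on one identity: after projection onto the discarded eigenspace, the indicator of the labeled set is almost a multiple of the vector of connections between labeled and unlabeled data. All the approximate inequalities of the original become inequalities with explicit remainders.

## 1. Introduction

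Spectral contrastive learning extracts the leading eigenvectors of an augmentation graph. Sun et al. (2023a), cited below as SSLL, use this fact to explain when known classes help in discovering novel ones. After a residual bound (their Theorem 5.5), they reach their main theorem (Theorem 5.6). In the notation of Sections 3 and 4, it reads

$$
\mathcal E(f)\lesssim \frac{2N_u}{|\mathcal Y_u|}\left(\sum_i \mathfrak T(y_i)\big(1-\kappa(y_i)^2\big)+\frac{\|\dot A-\bar A\|}{\sigma_k-\sigma_{k+1}}\right), \tag{1}
$$

$$
\kappa(y)\gtrsim\min_{i,j>k}\frac{2\sqrt{r_ir_j}}{r_i+r_j},\qquad r_i=\frac{y^\top q_i}{\eta_u^\top q_i}. \tag{2}
$$

The original proof needs a structure lemma for the eigenvectors of $\bar A$, a resolvent formula for each of them, a critical-point analysis, and a long approximate solution of the eigenvalue equation. Yet $\mathfrak T$ and $\kappa$ depend on $\bar A$ only through a single subspace. So we ask:

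> ***Can the theorem be proved without looking at individual eigenvectors?***

We show that it can. This paper makes **three contributions**:

1. We prove the coverage bound (2) from a one-line identity and a standard perturbation lemma. This removes the resolvents, the eigenvalue equation and the expansions, which form the longest part of the original proof.
2. We prove the error bound (1) from the same lemma, without the structure lemma and without assuming that $\|\dot A-\bar A\|$ is small.
3. We make the terms hidden in $\lesssim$ and $\gtrsim$ explicit. In particular, (1) holds with $\le$ in place of $\lesssim$ once its last term is small enough.

## 2. Related Work

**Spectral analysis of class discovery.** HaoChen et al. (2021) introduced the spectral contrastive loss, and SSLL adapted it to NCD. Sun et al. (2023b) analyze a K-means measure in a related open-world model. The only earlier proof of (1) and (2) that we know is that of SSLL. We keep three of its ideas and reprove what we use: passing from classification to regression, treating the labeled coordinates as free, and comparing $\dot A$ with $\bar A$ by subspace perturbation.

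**Perturbation of eigenspaces.** Lemma A.1 is a case of the $\sin\Theta$ theorem of Davis and Kahan (1970), with its usual proof. The matrices $\bar A$ and $A_{uu}$ are Rayleigh–Ritz compressions of $\dot A$. Second-order estimates for compressions appear in Knyazev (1997) and Nakatsukasa (2018). Our estimates (10) and (12) are of that kind, and (10) has the form of Nakatsukasa's Theorem 3.1. Our contribution is to connect such estimates to the coverage through identity (9).

**Reverse Cauchy–Schwarz inequalities.** The right side of (2) is the constant in Cassels' inequality (see Watson, 1955). SSLL reach it by calculus. We use the algebraic argument of Diaz and Metcalf (1963).

## 3. Setup

**Graph and representation.** The graph has $N_l$ labeled vertices followed by $N_u$ unlabeled ones, with $N=N_l+N_u$ and positive degrees $w_x$. In SSLL its adjacency matrix is a nonnegative combination of matrices $tt^\top$. Hence the normalized adjacency matrix $\dot A$ is positive semidefinite, which is the only property of the graph that we use.

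Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $\dot A$, with $\sigma_k>\sigma_{k+1}$. Split the top $k$ orthonormal eigenvectors, and the remaining ones, into labeled and unlabeled rows:

$$
V^*=\begin{bmatrix}L^*\\U^*\end{bmatrix},\qquad V^\flat=\begin{bmatrix}L^\flat\\U^\flat\end{bmatrix}.
$$

The learned feature $f(x)$ is row $x$ of $V^*\operatorname{diag}(\sigma_1,\dots,\sigma_k)^{1/2}$, divided by $\sqrt{w_x}$.

**Evaluation.** The $C=|\mathcal Y_u|$ novel classes have indicators $y_1,\dots,y_C\in\{0,1\}^{N_u}$. As in the original proof, each class has $n=N_u/C$ members. The error $\mathcal E(f)$ is the fewest unlabeled vertices misclassified by a rule $x\mapsto\arg\max_i(f(x)^\top\mathbf M)_i$, with ties going to the smallest index. The regression residual is $\mathcal R(U^*,y)=\min_\mu\|y-U^*\mu\|^2$. Norms are Euclidean for vectors and spectral for matrices.

## 4. Theoretical Analysis

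Section 4.1 rewrites the quantities of SSLL using projectors. Section 4.2 shows the key identity in its simplest case, and Section 4.3 states the results. Full proofs are in Appendix A.

### 4.1 Theoretical Setup

**Averaging as a projection.** We pad vectors in $\mathbb R^{N_u}$, and the unlabeled block $A_{uu}$ of $\dot A$, with zeros on the labeled coordinates. Let $e$ be the indicator of the labeled set divided by $\sqrt{N_l}$. Let $P$ be the orthogonal projector onto $\operatorname{span}(e)\oplus\mathbb R^{N_u}$. Averaging the labeled rows and columns of $\dot A$ gives

$$
\bar A=P\dot AP=a\,ee^\top+eb^\top+be^\top+A_{uu},\qquad a=N_l\eta_l,\quad b=\sqrt{N_l}\,\eta_u. \tag{3}
$$

Here $\eta_l$ is the mean entry of the labeled block, and $\eta_u\in\mathbb R^{N_u}$ lists the mean connection of each unlabeled vertex to the labeled set. Write $\bar\sigma_1\ge\dots\ge\bar\sigma_N\ge0$ for the eigenvalues of $\bar A$.

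**Ignorance and coverage.** Let $\Pi$ and $\bar\Pi$ project onto the top $k$ eigenvectors of $\dot A$ and $\bar A$, and put $Q=I-\Pi$ and $\bar Q=I-\bar\Pi$. In the discarded eigenbasis of $\bar A$, the vectors $\bar Qy$ and $\sqrt{N_l}\,\bar Qe$ have the coordinates that SSLL call $\bar U^{\flat\top}y$ and $\bar{\mathfrak l}^\flat$. Their ignorance degree and coverage (Theorem C.4) are therefore

$$
\mathfrak T(y)=\frac{\|\bar Qy\|}{\|y\|}\le 1,\qquad \kappa(y)=\cos(\bar Qy,\bar Qe).
$$

A cosine involving the zero vector is read as $0$. We also write

$$
\varepsilon=\frac{\|\dot A-\bar A\|}{\sigma_k-\sigma_{k+1}},\qquad \rho=\|\bar Qe\|^2.
$$

**The unlabeled spectrum.** The proof in SSLL pairs $q_i$ with $\bar\sigma_i$, and one of the top $k$ places goes to an extra eigenvalue near $a$. Accordingly, we reserve index $1$ for $e$. We number the orthonormal eigenvectors of $A_{uu}$ as $q_2,\dots,q_{N_u+1}$, with eigenvalues $d_2\ge\dots\ge d_{N_u+1}$, and set

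$$
d_1=\infty,\qquad Q_0=\sum_{i>k}q_iq_i^\top .
$$

This convention matters: if the $q_i$ are numbered from $1$, then (2) is false (Appendix B.1).

### 4.2 An Illustrative Example

Take $k=1$, $b\neq0$ and $A_{uu}=bb^\top/a$. Then $\bar A=(ae+b)(ae+b)^\top/a$, so $\bar Q$ annihilates $ae+b$, that is,

$$
a\,\bar Qe=-\bar Qb.
$$

If the labeled set is connected uniformly to one novel class $y$ and to no other, then $b$ is a multiple of $y$ and $|\kappa(y)|=1$.

**Main takeaway.** Coverage compares $y$ with the connection vector $b$ inside the discarded eigenspace. In general the identity above has the remainder $\bar A\bar Qe$, which involves only discarded eigenvalues.

### 4.3 Main Theory

We begin with the residual bound, which is an equality.

**Theorem 4.1** (SSLL, Theorem 5.5). *Let $\mathsf P_{L^\flat}$ be the orthogonal projector onto the row space of $L^\flat$. For every $y\in\mathbb R^{N_u}$,*

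$$
\mathcal R(U^*,y)=\|(I-\mathsf P_{L^\flat})U^{\flat\top}y\|^2 .
$$

The main theorem takes the following explicit form.

**Theorem 4.2** (SSLL, Theorem 5.6). *Assume $\rho>0$ and put $\Gamma=C+1/\rho$.*

*(a) The linear probing error satisfies*

$$
\mathcal E(f)\le\frac{2N_u}{|\mathcal Y_u|}\left(\sum_{i=1}^C\mathfrak T(y_i)^2\big(1-\kappa(y_i)^2\big)+\Gamma\varepsilon\right). \tag{4}
$$

*The same holds with $2\varepsilon^2$ in place of $\varepsilon$. In particular, (1) holds with $\le$ whenever $\varepsilon\le1/(2\Gamma)$.*

*(b) Suppose that $k\le N_u$ and $\min\{a,d_k\}>d_{k+1}$. Suppose also that the ratios $r_i$, $i>k$, are defined, nonzero and of one sign. Then*

$$
|\kappa(y)|\ge\min_{i,j>k}\frac{2\sqrt{r_ir_j}}{|r_i+r_j|}-\xi, \tag{5}
$$

*where*

$$
\xi=\frac{2d_{k+1}}a+2\delta\left(\frac{\|y\|}{\|Q_0y\|}+\frac{\|b\|}{\|Q_0b\|}\right),\qquad
\delta=\frac{\|b\|}{a-d_{k+1}}\left(1+\frac{\|b\|}{d_k-d_{k+1}}\right).
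$$

SSLL do not define $\lesssim$ and $\gtrsim$, so we compare our remainders with the terms that their proof discards.

**Interpretation of part (a).** Their Lemma C.6 assumes $\varepsilon<1/2$ and $\rho>0$, and absorbs a term of size at most $1/\rho$ into $\lesssim$. Their final step sums $2\varepsilon$ over the classes and absorbs the factor $2C$ as well. Our $\Gamma$ records these two dependencies, and the one on $C$ cannot be removed (Appendix B.2). Since $\mathfrak T^2\le\mathfrak T$, inequality (4) gives (1).

The main text of SSLL defines $\mathfrak T$ with $Q$ in place of $\bar Q$. By (7) and (12) below, part (a) also holds for that definition after doubling $\Gamma$.

**Interpretation of part (b).** Their Lemma C.9 takes $N_l\eta_l$ to be dominant and $\eta_u$ to be of size $1/M$. It treats eigenvalue differences of $A_{uu}$ as constants, and drops terms of order $1/N_l$ and $1/M^2$. With $\eta_l$, $A_{uu}$, $y$ and $M\eta_u$ fixed, our remainder has the same order:

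$$
\xi=O\!\left(\frac1{N_l}+\frac1{M\sqrt{N_l}}+\frac1{M^2}\right)=O\!\left(\frac1{N_l}+\frac1{M^2}\right).
$$

We need only one gap of $A_{uu}$, the one that makes $Q_0$ well defined. A common sign of the $r_i$ is needed for the square roots in (2) to be real, and a zero ratio makes the bound trivial. Finally, the sign assumption of their Lemma C.10 makes $\kappa=|\kappa|$. Thus (5) gives (2).

## 5. Conclusion

The main theorem of SSLL is a statement about three projectors. Comparing $Q$ with $\bar Q$ gives the error bound. Comparing $\bar Q$ with $Q_0$, after exchanging $e$ for $b$, reduces the coverage bound to Cassels' inequality. Neither comparison needs a formula for an eigenvector of $\bar A$.

# Appendix

## A. Proof Details for Section 4

We use the Courant–Fischer principle, Weyl's inequality, and one textbook identity (Golub and Van Loan, 2013, §2.5): orthogonal projectors of equal rank satisfy $\|\Pi_1-\Pi_2\|=\|(I-\Pi_1)\Pi_2\|$. The only other tool is the following lemma.

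**Lemma A.1** (Davis–Kahan). *Let $B,B'$ be positive semidefinite, and let $S,S'$ be orthogonal projectors commuting with $B,B'$ respectively. Suppose the eigenvalues of $B$ on $\operatorname{ran}S$ are at least $\alpha$, and those of $B'$ on $\operatorname{ran}S'$ are at most $\beta<\alpha$. Then*

$$
\|S'S\|\le\frac{\|S'(B-B')S\|}{\alpha-\beta}.
$$

*Proof.* Put $X=S'S$, so that $S'(B-B')S=XB-B'X$. The rows of $X$ lie in $\operatorname{ran}S$, so $\|XB\|\ge\alpha\|X\|$. Its columns lie in $\operatorname{ran}S'$, so $\|B'X\|\le\beta\|X\|$. ∎

### A.1 Proof of Theorem 4.1

Let $\mathcal L$ be the space of vectors supported on the labeled set. We compute the squared distance from $y$ to $\mathcal L+\operatorname{ran}\Pi$ in two ways. Projecting out $\mathcal L$ deletes the labeled coordinates, and projecting out $\operatorname{ran}\Pi$ applies $Q$. Hence

$$
\mathcal R(U^*,y)=\min_{\ell\in\mathcal L}\|Q(y-\ell)\|^2. \tag{6}
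$$

In the orthonormal basis $V^\flat$, the vector $Qy$ is $U^{\flat\top}y$, and $Q\mathcal L$ is the row space of $L^\flat$. ∎

### A.2 Proof of the Error Bound (4)

Since $\bar A=P\dot AP$, Courant–Fischer gives $\bar\sigma_{k+1}\le\sigma_{k+1}$. Lemma A.1 for $(\dot A,\Pi)$ and $(\bar A,\bar Q)$ then yields

$$
\|Q-\bar Q\|=\|\bar Q\Pi\|\le\varepsilon. \tag{7}
$$

Put $\zeta_i=y_i^\top\bar Qe/\rho$ and $z_i=y_i-\zeta_ie$. Then $\bar Qz_i$ is the component of $\bar Qy_i$ orthogonal to $\bar Qe$. By (6) and (7),

$$
\mathcal R(U^*,y_i)\le z_i^\top Qz_i\le z_i^\top\bar Qz_i+\varepsilon\|z_i\|^2
=n\,\mathfrak T(y_i)^2\big(1-\kappa(y_i)^2\big)+\varepsilon(n+\zeta_i^2). \tag{8}
$$

The vectors $y_i/\sqrt n$ are orthonormal, so $\sum_i\zeta_i^2\le n\|\bar Qe\|^2/\rho^2=n/\rho$.

Now classify each vertex by its least-squares scores $s_1,\dots,s_C$. This is a linear probe on $f$, because the positive factor $\sqrt{w_x}$ does not affect an argmax. If a vertex of class $i$ is misclassified, then $s_j\ge s_i$ for some $j\ne i$. Its contribution to the total residual is then at least

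$$
(1-s_i)^2+s_j^2\ge\tfrac12(1-s_i+s_j)^2\ge\tfrac12 .
$$

So $\mathcal E(f)\le2\sum_i\mathcal R(U^*,y_i)$, and summing (8) gives (4). ∎

### A.3 Proof of the Coverage Bound (5)

Write $d=d_{k+1}$. On the orthogonal complement of $e,q_2,\dots,q_k$, equation (3) gives $x^\top\bar Ax=x^\top A_{uu}x\le d\|x\|^2$. So $\bar\sigma_{k+1}\le d$ by Courant–Fischer.

**Step 1: exchange $e$ for $b$.** Apply $\bar Q$, which commutes with $\bar A$, to $\bar Ae=ae+b$:

$$
a\bar Qe+\bar Qb=\bar A\bar Qe,\qquad\text{so}\qquad\|a\bar Qe+\bar Qb\|\le d\,\|\bar Qe\|. \tag{9}
$$

In particular, $\|\bar Qe\|\le\|b\|/(a-d)$.

**Step 2: exchange $\bar Q$ for $Q_0$.** Let $S=\sum_{i=2}^kq_iq_i^\top$. By (3), $\bar Q(\bar A-A_{uu})S=\bar Qe\,b^\top S$. Lemma A.1 for $(A_{uu},S)$ and $(\bar A,\bar Q)$ gives $\|\bar QS\|\le\|\bar Qe\|\,\|b\|/(d_k-d)$; for $k=1$ both sides are zero.

The projector $\Pi_0=ee^\top+S$ has rank $k$, so

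$$
\|\bar\Pi-\Pi_0\|=\|\bar Q\Pi_0\|\le\|\bar Qe\|+\|\bar QS\|\le\delta. \tag{10}
$$

On $\mathbb R^{N_u}$ we have $I-\Pi_0=Q_0$. Hence $\|\bar Qx-Q_0x\|\le\delta\|x\|$ for $x=y$ and for $x=b$.

For $u\neq0$, the normalizations of $u$ and $v$ differ by at most $2\|u-v\|/\|u\|$, as one sees by comparing both with $v/\|u\|$. So exchanging $u$ and $v$ changes a cosine by at most this amount. Apply this to the three pairs

$$
(u,v)=(-a\bar Qe,\ \bar Qb),\qquad(Q_0b,\ \bar Qb),\qquad(Q_0y,\ \bar Qy).
$$

By (9) and (10), the three changes add up to at most $\xi$:

$$
\big|\kappa(y)+\cos(Q_0y,Q_0\eta_u)\big|\le\xi. \tag{11}
$$

**Step 3: Cassels' inequality.** Replacing $y$ by $-y$ if necessary, assume the ratios are positive. Let $r_-$ be the smallest and $r_+$ the largest. Expanding $\sum_{i>k}(r_+-r_i)(r_i-r_-)(\eta_u^\top q_i)^2\ge0$ gives

$$
(r_-+r_+)\langle Q_0y,Q_0\eta_u\rangle\ge\|Q_0y\|^2+r_-r_+\|Q_0\eta_u\|^2\ge2\sqrt{r_-r_+}\,\|Q_0y\|\,\|Q_0\eta_u\|.
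$$

So the cosine in (11) is at least $2\sqrt{r_-r_+}/(r_-+r_+)$, and (5) follows. ∎

### A.4 Extension: A Second-Order Remainder

It remains to replace $\varepsilon$ by $2\varepsilon^2$ in (4), which goes beyond the estimate of SSLL. Each $z_i$ in (8) lies in $\operatorname{ran}P$, so it suffices to show

$$
|z^\top(Q-\bar Q)z|\le2\varepsilon^2\|z\|^2\qquad\text{for }z\in\operatorname{ran}P. \tag{12}
$$

This is trivial for $\varepsilon\ge1$. For $\varepsilon<1$, Weyl's inequality gives $\bar\sigma_k\ge\sigma_k-\|\dot A-\bar A\|>0$. Hence $\operatorname{ran}\bar\Pi\subseteq\operatorname{ran}P$, and $S'=P-\bar\Pi=P\bar Q$ is a projector commuting with $\bar A$.

Since $P(\dot A-\bar A)P=0$, we have $S'(\dot A-\bar A)\Pi=S'(\dot A-\bar A)\bar Q\Pi$. Lemma A.1 and (7) give $\|S'\Pi\|\le\varepsilon^2$. With $u=\bar\Pi z$ and $v=S'z$, we therefore have $\|Qu\|\le\varepsilon\|u\|$ and $\|\Pi v\|\le\varepsilon^2\|v\|$. Thus

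$$
|z^\top(Q-\bar Q)z|=\big|\,\|Qu\|^2-2u^\top\Pi v-\|\Pi v\|^2\big|\le\varepsilon^2(\|u\|+\|v\|)^2\le2\varepsilon^2\|z\|^2 .
$$

This completes the proof of Theorem 4.2. ∎

## B. Additional Details on the Statement

The two examples below are not used in the proof. They justify our reading of (1) and (2) in the setting of Section 3. Both use positive semidefinite matrices with positive entries. If such a matrix $H$ has Perron eigenpair $(\lambda,p)$, then $H/\lambda$ is the normalization of the adjacency matrix $\operatorname{diag}(p)H\operatorname{diag}(p)$.

### B.1 The Numbering of the Eigenvectors

Take $k=N_l=1$, $N_u=2$ and $y=(1,0)^\top$. Write $v_\theta=(\cos\theta,\sin\theta)^\top$ and fix $0<\psi<\varphi<\pi/2$. For small $\tau>0$, let

$$
\dot A\ \propto\ \begin{bmatrix}1&\tau v_\psi^\top\\ \tau v_\psi&\tau(I+v_\varphi v_\varphi^\top)\end{bmatrix}.
$$

The eigenvectors of $A_{uu}$ are $v_\varphi$ and $v_{\varphi+\pi/2}$, and both ratios are positive. If the eigenvectors were numbered from $1$, the minimum in (2) would involve a single ratio and would equal $1$. But (11) gives $|\kappa(y)|\to\cos\psi$ as $\tau\to0$, and $\cos\psi$ can be arbitrarily small.

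### B.2 The Dependence on the Number of Classes

Take $C=N_l=k=2m$. For each $j\le m$, define three unit vectors:

- $p_j=(y_{2j-1}-y_{2j})/\sqrt{2n}$;
- $h_j$, with entries $\pm1/\sqrt2$ on the $j$-th pair of labeled vertices;
- $g_j$, with entries $\pm1/\sqrt2$ on two vertices $x_j^\pm$ of class $2j-1$.

Let $W\subset\mathbb R^{N_u}$ be the $(m-1)$-dimensional space of zero-sum vectors that are constant on each union of classes $2j-1$ and $2j$. Define $H$ to be $0$ on the all-ones vector $\mathbf 1$, to be $9I$ on $W$, to be

$$
G=\begin{bmatrix}9&1&0\\1&2&1\\0&1&1\end{bmatrix}
$$

in each basis $(p_j,h_j,g_j)$, and to be the identity on the remaining orthogonal complement. For small $\tau>0$, the matrix $\dot A=\mathbf 1\mathbf 1^\top/N+\tau H$ has positive entries and unit row sums.

**The right side of (1).** The matrix $G$ is positive definite with trace $12$. Its top eigenvalue is at least $9$, so the others are at most $3$, and $\sigma_k-\sigma_{k+1}\ge6\tau$. Averaging preserves each of the subspaces above and replaces $G$ by $\operatorname{diag}(9,0,1)$. Hence $\|\dot A-\bar A\|=(1+\sqrt3)\tau$ and $\varepsilon<1/2$.

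The range of $\bar\Pi$ is spanned by $\mathbf 1$, $W$ and the $p_j$. So $\rho=n/(n+1)$, and every $y_i$ lies in $\operatorname{ran}\bar\Pi+\operatorname{span}(e)$. The sum in (1) therefore vanishes, and the right side of (1) is less than $n$.

**The left side of (1).** Let $(c_1,c_2,c_3)$ be the positive Perron vector of $G$, and fix $n>\max\{1,4c_1^2/c_3^2\}$. On classes $2j-1$ and $2j$, the only nonconstant feature is a multiple of $c_1p_j+c_3g_j$. This vector equals $-c_1/\sqrt{2n}$ on class $2j$, which lies between its values $c_1/\sqrt{2n}\pm c_3/\sqrt2$ at $x_j^\pm$.

A linear probe has convex decision regions, so it errs at least once for each $j$. Hence $\mathcal E(f)\ge C/2$ while $n$ stays fixed. No constant independent of $C$ makes (1) true throughout the range $\varepsilon<1/2$.
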